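# On the Asymptotic Efficiency of Two Transformation-Retransformation Medians for Elliptic Distributions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dhar and Chaudhuri compared the transformation-retransformation versions of the spatial and co-ordinatewise medians for elliptic distributions in dimension $d\ge2$. When the marginal density at the centre is finite and the transformations are chosen optimally, the former has strictly smaller asymptotic dispersion. Their proof quotes two separate limit theorems and then establishes a gamma function inequality by induction. We give a short proof that needs none of these. Both medians minimize an average of univariate absolute deviation criteria, so one univariate expansion, together with the standard convexity lemma, yields both limit laws. The inequality then says only that a non-constant random variable has positive variance.

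**Keywords and phrases:** asymptotic dispersion, convexity, co-ordinatewise median, elliptic symmetry, spatial median, transformation-retransformation technique.

## 1 Introduction

The spatial median and the co-ordinatewise median are the minimizers of the sum of Euclidean distances and of $\ell_1$ distances to the data points, respectively. Neither is affine equivariant. The transformation-retransformation (TR) technique repairs this by computing the median in a co-ordinate system built from the data (see Chakraborty and Chaudhuri [2, 3], Chakraborty et al. [4]). The main result of Dhar and Chaudhuri [5, Theorem 1] concerns these two TR medians under elliptic symmetry, with optimal transformations and a finite marginal density at the centre. It states that the TR spatial median is asymptotically the more efficient one in every dimension $d\ge2$. A later version of their study appeared as [6].

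In this article, we prove that theorem starting from the definitions of the estimators. The following table compares the two proofs.

Table 1: Ingredients of the two proofs

| Step | Dhar and Chaudhuri [5] | This article |
|---|---|---|
| Limit law of TR spatial median | Quoted from [4] | Lemma 1, uniform measure |
| Limit law of TR co-ordinatewise median | Quoted from [2] | Lemma 1, point masses |
| Constants in the dispersions | Ratios of gamma functions | One expectation, never evaluated |
| The inequality | Induction from $d$ to $d+2$, two base cases | Positivity of a variance |

The closest earlier idea is due to Grübel [7]. He averaged the co-ordinatewise median over all rotations and found that, under spherical symmetry, the resulting *orthomedian* has the same asymptotic dispersion as the spatial median. We average the criterion function instead of the estimator. This produces the spatial median exactly, so no third estimator has to be analysed.

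The individual tools are well known. It is classical that the Euclidean norm is a multiple of the average of the absolute projections. The univariate expansion is the one in Hjort and Pollard [8, Section 3A], written in the integral form used by Knight [9]. The two limit laws are also known (see [2, 4], Möttönen et al. [11]). What we contribute is their joint derivation, in a form that makes the comparison immediate.

## 2 Comparison between the two TR medians

Let $X_1,\dots,X_n$ be i.i.d. observations in $R^d$, $d\ge2$, with density
$$(\det\Sigma)^{-1/2}g\{(x-\theta)^T\Sigma^{-1}(x-\theta)\},$$
where $\Sigma$ is positive definite. Let $Z$ have the spherical density $g(\|z\|^2)$, where $\|\cdot\|$ is the Euclidean norm. The projection $v^TZ$ has the same distribution function $F$ for every unit vector $v$. We assume throughout that
$$f=F'(0)\ \text{ exists, and }\ 0<f<\infty. \tag{C}$$
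Here $f$ is the marginal density at the centre, which appears as $f_1(0)$ in the formulas of [5]. Condition (C) asks for nothing beyond its finiteness (see Section 3).

Write $N_1(z)=\|z\|$ and $N_2(z)=\sum_{k=1}^d|z_k|$. For a nonsingular matrix $A$, let $\hat\theta_j(A)$ be any measurable minimizer of
$$t\mapsto\sum_{i=1}^nN_j\{A^{-1}(X_i-t)\},\qquad j=1,2.$$
Then $\hat\theta_1(A)$ is the TR spatial median and $\hat\theta_2(A)$ is the TR co-ordinatewise median.

In [2, 4], the matrix $A$ is formed from $d+1$ observations that are left out of the sum. The limit laws are conditional on those observations, so $A$ is treated as fixed. The dispersions compared in [5] are those at the *optimal* matrices, for which $A^T\Sigma^{-1}A$ is a multiple of the identity when $j=1$ and is diagonal when $j=2$. Rescaling $A$ does not affect $\hat\theta_1$, and rescaling its columns separately does not affect $\hat\theta_2$. In both cases an optimal matrix can therefore be normalized so that $AA^T=\Sigma$.

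Let $U=(U_1,\dots,U_d)^T$ be uniform on the unit sphere $S$ of $R^d$, and put $a=E|U_1|$. The following is Theorem 1 of [5], with the asymptotic normality included in the statement.

**Theorem 1:** *Assume (C), and let the transformation matrices be optimal. Then $\sqrt n(\hat\theta_j-\theta)$ converges in distribution to $\mathcal N(0,\sigma_j^2\Sigma)$ for $j=1,2$, where*
$$\sigma_1^2=\frac{d\,a^2}{4f^2},\qquad \sigma_2^2=\frac1{4f^2}.$$
*Further, $\sigma_1^2<\sigma_2^2$ for all $d\ge2$.*

The two results below supplement Theorem 1 and are not used in its proof.

### 2.1 Results related to arbitrary transformations

No other fixed choice of the matrix allows the co-ordinatewise median to catch up.

**Theorem 2:** *Assume (C), and fix any nonsingular $A$. Then $\sqrt n\{\hat\theta_j(A)-\theta\}$ converges in distribution to a normal law $\mathcal N(0,\Delta_j(A))$ for $j=1,2$. The matrix $\Delta_1(A)-\sigma_1^2\Sigma$ is non-negative definite, and $\Delta_2(A)-\sigma_1^2\Sigma$ is positive definite.*

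For the optimality of the standardized spatial median, which is the assertion about $\Delta_1$, see Chakraborty et al. [4] and Magyar and Tyler [10].

### 2.2 Results related to estimated transformations

In practice an optimal matrix has to be estimated. In the following situations, this leaves the limit laws unchanged.

**Theorem 3:** *Assume (C), and let $A_n$ be random nonsingular matrices.*

*(a) Suppose that $A_n\to A$ in probability, where $A$ is non-random and $AA^T=\Sigma$. Then both $\hat\theta_1(A_n)$ and $\hat\theta_2(A_n)$ have the limit laws in Theorem 1, however $A_n$ depends on the data.*

*(b) Suppose only that $A_nA_n^T\to\Sigma$ in probability. Then $\hat\theta_1(A_n)$ has the limit law in Theorem 1. So does $\hat\theta_2(A_n)$, provided that $A_n$ is independent of $X_1,\dots,X_n$.*

Möttönen et al. [11] treated the spatial median with a $\sqrt n$-consistent scatter estimate. Baringhaus and Grübel [1, Theorem 5(b)] treated the co-ordinatewise median of spherical data along a non-random sequence of orthonormal frames.

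## 3 Some Concluding Remarks

The proof shows where the gain in efficiency comes from. After standardization, the two criteria have the same expected curvature at the centre. Their gradients are averages of the signed directions $v\,\mathrm{sign}(v^Tz)$, and averaging over all directions gives a shorter vector than averaging over $d$ orthogonal ones. Substituting $a=\Gamma(d/2)/\{\sqrt\pi\,\Gamma((d+1)/2)\}$ into Theorem 1 recovers the formulas in [5], but the proof does not need this value.

Condition (C) holds whenever the marginal density at the centre, $\int_{R^{d-1}}g(\|y\|^2)dy$, is finite. To see this, let $K$ be the distribution function of $U_1$, so that $F(s)=EK(s/\|Z\|)$. The ratio $\{K(x)-1/2\}/x$ is bounded and tends to $K'(0)>0$ as $x\to0$. In polar co-ordinates, the integral above equals $K'(0)E\|Z\|^{-1}$, and dominated convergence shows that this is $F'(0)$. When the integral is infinite, both formulas in [5] give zero, so its finiteness is implicit in their strict inequality.

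We make no claim about the unconditional law of the co-ordinatewise median when its axes are selected from the same sample and do not converge. The dispersions used in [5] are the conditional ones. The other four theorems of [5] concern the minimum covariance determinant estimator and a trimmed mean in special families of distributions, and they are not considered here.

## 4 Appendix: Proofs

Apart from the central limit theorem, the proof of Theorem 1 quotes only the following general fact (see Pollard [12], and the Basic Corollary in Hjort and Pollard [8]).

**Convexity lemma:** *Let $L_n$ be random convex functions on $R^d$, let $Q$ be a positive definite matrix, and let $W_n=O_P(1)$. Suppose that $L_n(t)=\frac12t^TQt-t^TW_n+o_P(1)$ for each fixed $t$. Then any measurable minimizer of $L_n$ equals $Q^{-1}W_n+o_P(1)$.*

**Lemma 1:** *Assume (C), and let $Z_1,Z_2,\dots$ be independent copies of $Z$. Let $\mu$ be a finite measure on $S$ for which $M=\int vv^T\mu(dv)$ is nonsingular, and put*
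$$N(z)=\int|v^Tz|\,\mu(dv),\qquad \psi(z)=\int v\,\mathrm{sign}(v^Tz)\,\mu(dv).$$
*If $T_n$ minimizes $\sum_{i\le n}N(Z_i-t)$, then $\sqrt n\,T_n$ is asymptotically normal with mean zero and dispersion $\mathrm{Cov}\{M^{-1}\psi(Z)\}/(4f^2)$.*

**Proof of Lemma 1:** For real $y\ne0$ and $h$, we have
$$r(y,h):=|y-h|-|y|+h\,\mathrm{sign}(y)=2\int_0^h\{I(y\le s)-I(y\le0)\}\,ds .$$
Hence $0\le r(y,h)\le2|h|$, and for every $v\in S$,
$$E\,r(v^TZ,h)=2\int_0^h\{F(s)-F(0)\}\,ds=fh^2+o(h^2),$$
with a remainder that does not depend on $v$. Now put $h=v^Tb$ and integrate with respect to $\mu$. The variable
$$\rho(Z,b):=N(Z-b)-N(Z)+b^T\psi(Z)=\int r(v^TZ,v^Tb)\,\mu(dv)$$
lies between $0$ and $2\mu(S)\|b\|$ and has mean $f\,b^TMb+o(\|b\|^2)$. Its second moment is therefore $O(\|b\|^3)$.

For fixed $t$, it follows that $\sum_i\rho(Z_i,t/\sqrt n)$ has mean tending to $f\,t^TMt$ and variance $O(n^{-1/2})$. Writing $W_n=n^{-1/2}\sum_i\psi(Z_i)$, we get
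$$L_n(t):=\sum_{i=1}^n\{N(Z_i-t/\sqrt n)-N(Z_i)\}=f\,t^TMt-t^TW_n+o_P(1). \tag{1}$$
Since $\psi$ is bounded and odd, $W_n$ converges in distribution to $\mathcal N(0,\mathrm{Cov}\,\psi(Z))$. The convexity lemma gives $\sqrt n\,T_n=(2fM)^{-1}W_n+o_P(1)$. $\square$

**Proof of Theorem 1:** As $AA^T=\Sigma$, the vectors $Z_i=A^{-1}(X_i-\theta)$ are independent copies of $Z$. Also $\hat\theta_j=\theta+AT_n$, where $T_n$ minimizes $\sum_iN_j(Z_i-t)$. So it is enough to show that the asymptotic dispersion of $\sqrt n\,T_n$ is $\sigma_j^2I$.

For $j=2$, let $\mu_2$ put unit mass at each of the $d$ co-ordinate vectors. Then $N=N_2$, $M=I$, and $\psi(Z)$ is the vector of the signs of the co-ordinates of $Z$. By symmetry these signs are uncorrelated, so Lemma 1 gives $\sigma_2^2=1/(4f^2)$.

For $j=1$, let $\mu_1$ be $d$ times the law of $U$. Since $E(UU^T)=I/d$, we again have $M=I$. For $z\ne0$,
$$E|U^Tz|=a\|z\|,\qquad E\{U\,\mathrm{sign}(U^Tz)\}=a\,z/\|z\|. \tag{2}$$
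The first identity is rotation invariance. In the second, the component orthogonal to $z$ vanishes by reflection, and the component along $z$ is given by the first. Thus $N=da\,N_1$, and $\psi(Z)=da\,Z/\|Z\|$ has dispersion $da^2I$. Lemma 1 gives $\sigma_1^2=da^2/(4f^2)$.

Finally, $|U_1|$ is not constant when $d\ge2$, and hence
$$\frac{\sigma_1^2}{\sigma_2^2}=da^2=\frac{(E|U_1|)^2}{E\,U_1^2}<1. \qquad\square$$

**Proof of Theorem 2:** Put $Z_i=\Sigma^{-1/2}(X_i-\theta)$ and $B=A^{-1}\Sigma^{1/2}$. Then $\hat\theta_j(A)=\theta+\Sigma^{1/2}T_n$, where $T_n$ minimizes $\sum_iN_j\{B(Z_i-t)\}$. Let $\mu$ be the image of the measure $\|B^Tv\|\mu_j(dv)$ under the map $v\mapsto B^Tv/\|B^Tv\|$. The corresponding $N(z)$ is a positive multiple of the norm $N_j(Bz)$. In particular $M$ is nonsingular, and Lemma 1 gives the asymptotic normality.

We now use the projection argument familiar from the Gauss-Markov theorem. Take $U=Z/\|Z\|$ and $\varphi=M^{-1}\psi(Z)=M^{-1}\psi(U)$. By (2), $E(\varphi U^T)=M^{-1}\int a\,vv^T\mu(dv)=aI$. Hence $\mathrm{Cov}(\varphi-daU)=\mathrm{Cov}\,\varphi-da^2I$, and so
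$$\Delta_j(A)-\sigma_1^2\Sigma=\frac1{4f^2}\,\Sigma^{1/2}\,\mathrm{Cov}(\varphi-daU)\,\Sigma^{1/2}.$$
This matrix is non-negative definite. When $j=2$, the vector $\varphi$ takes finitely many values, while $b^TU$ has a continuous distribution for every $b\ne0$. Then $b^T(\varphi-daU)$ cannot be constant, so the matrix is positive definite. $\square$

**Proof of Theorem 3:** We use the Donsker property of half-spaces (see van der Vaart [13, Chapter 19]). Let $P$ be the law of $Z$, let $P_n$ be the empirical measure of the $Z_i$, and put $G_n=\sqrt n(P_n-P)$. Over all half-spaces $H$ and $H'$, we have $\sup|G_n(H)|=O_P(1)$, and
$$\sup\{|G_n(H)-G_n(H')|:P(H\triangle H')\le\delta_n\}=o_P(1)\quad\text{whenever }\delta_n\to0.$$

(a) Put $Z_i=A^{-1}(X_i-\theta)$ and $B_n=A_n^{-1}A$, so that $B_n\to I$ in probability. Fix $t$, and define
$$D_n(w)=\sum_{i=1}^n\{|w^T(Z_i-t/\sqrt n)|-|w^TZ_i|\},\qquad H_{w,s}=\{z:w^Tz\le s\,w^Tt/\sqrt n\}.$$
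The identity $|y-h|-|y|=h\int_0^1\{2I(y\le sh)-1\}\,ds$ and (C) give, uniformly for $1/2\le\|w\|\le2$,
$$D_n(w)=f\,\frac{(w^Tt)^2}{\|w\|}+2\,w^Tt\int_0^1G_n(H_{w,s})\,ds+o(1).$$
For $0\le s\le1$, comparison with the parallel half-spaces through the origin shows that
$$P(H_{w,s}\triangle H_{v,s})\le\angle(w,v)/\pi+2\{F(\|t\|/\sqrt n)-1/2\}.$$
The Donsker property now yields $\sup_{v\in S}|D_n(B_n^Tv)-D_n(v)|=o_P(1)$.

Consequently, $\int D_n(B_n^Tv)\,\mu_j(dv)$ differs from $L_n(t)=\int D_n(v)\,\mu_j(dv)$ by $o_P(1)$, and it has the same expansion (1). As a function of $t$, it is convex and is minimized by $\sqrt n\,A^{-1}\{\hat\theta_j(A_n)-\theta\}$. The convexity lemma gives the same limit law as before.

(b) The criterion defining $\hat\theta_1(A_n)$ depends on $A_n$ only through $A_nA_n^T$. So we may replace $A_n$ by $(A_nA_n^T)^{1/2}$, which tends to $\Sigma^{1/2}$ in probability, and apply (a).

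For $\hat\theta_2$, suppose first that the $A_n$ are non-random. They are bounded, so every subsequence has a further subsequence converging to some $A$ with $AA^T=\Sigma$. Part (a) applies along it, and the limit law does not depend on $A$. Hence the whole sequence has that limit law.

Now let $A_n$ be random and independent of the sample. Every subsequence has a further subsequence along which $A_nA_n^T\to\Sigma$ almost surely. Along it, the non-random case shows that the conditional law of $\sqrt n\{\hat\theta_2(A_n)-\theta\}$ given $A_n$ converges almost surely to $\mathcal N(0,\sigma_2^2\Sigma)$. Bounded convergence completes the proof. $\square$
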